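# WHEN THE THREE COUSINS AGREE: LASSO, BOOSTING AND DANTZIG FOR GENERAL DESIGNS, NORMS AND LOSSES

Claude

*Autonomous unpublished manuscript*

Lasso (Tibshirani [20]), the Dantzig selector (Candès and Tao [6]) and small-step boosting often return nearly the same estimates, and sometimes exactly the same. Meinshausen, Rocha and Yu [18] proved that the first two are identical in least squares regression when the inverse Gram matrix is diagonally dominant. That condition needs $n\ge p$, and it is tied to squared error and to the $\ell_1$-norm.

We replace it by a condition that is necessary and sufficient for every design, every norm and every smooth loss with positive curvature. Moreover, if any two of the three methods always agree, then all three do. In the original setting we find the exact worst-case gap in $\ell_1$-norm when agreement fails. We also show that deciding agreement becomes coNP-complete as soon as $p=n+1$.

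Let $X\neq 0$ be an $n\times p$ design matrix of any rank. Let $\Phi:\mathbb R^n\to\mathbb R$ be twice continuously differentiable with positive definite Hessian. The loss, its negative gradient and its Hessian are

$$
L(\beta)=\Phi(X\beta)-Y^TX\beta,\qquad g(\beta)=X^T\{Y-\nabla\Phi(X\beta)\},\qquad H(\beta)=X^T\nabla^2\Phi(X\beta)X. \tag{1}
$$

A *response* is any $Y$ for which $\Phi(\eta)-Y^T\eta$ is bounded below. The responses fill $\mathbb R^n$ for squared error, where $\Phi(\eta)=\frac12\|\eta\|_2^2$. They fill $[0,1]^n$ for logistic regression and $[0,\infty)^n$ for Poisson regression.

Let $J$ be a norm on $\mathbb R^p$ with dual norm $J^*$. For $\lambda>0$ we keep the names Lasso and Dantzig for the problems

$$
\min_\beta\ L(\beta)+\lambda J(\beta), \tag{2}
$$

$$
\min_\beta\ J(\beta)\quad\text{subject to}\quad J^*(g(\beta))\le\lambda. \tag{3}
$$

For nonquadratic losses, (3) is in general not convex. The corresponding problems with a budget $t$ are

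$$
\min_\beta\ L(\beta)\quad\text{subject to}\quad J(\beta)\le t, \tag{4}
$$

$$
\min_\beta\ J^*(g(\beta))\quad\text{subject to}\quad J(\beta)\le t. \tag{5}
$$

They are of interest for $0\le t<t_Y$, where $t_Y=\inf\{J(\beta):g(\beta)=0\}\in[0,\infty]$.

Boosting with step $\epsilon$ starts at $\beta^0=0$ and iterates

$$
\beta^{k+1}=\beta^k+\epsilon d^k,\qquad d^k\in\arg\max_{J(d)\le1}g(\beta^k)^Td, \tag{6}
$$

with ties broken arbitrarily. Place $\beta^k$ at time $k\epsilon$ and interpolate linearly. A *boosting path* $\beta(t)$ is a locally uniform limit of such curves along a sequence $\epsilon\to0$. The curves are 1-Lipschitz with respect to $J$, so boosting paths exist and are 1-Lipschitz as well. For squared error and the $\ell_1$-norm, (6) is forward stagewise regression, the small-step form of L2Boosting.

We first review what is known, then prove the criterion, and finally ask how it can be checked.

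## 1. Lasso and Dantzig: earlier results.

For squared error and the $\ell_1$-norm, Theorem 1 of Meinshausen, Rocha and Yu [18] states that (2) and (3) have the same solution if $M=(X^TX)^{-1}$ exists and

$$
M_{jj}>\sum_{i\ne j}|M_{ij}|\qquad\text{for every }j. \tag{7}
$$

For the same loss and norm, James, Radchenko and Lv [15] and Asif and Romberg [1] give further conditions under which the estimates agree at certain tuning parameters or along a given path. Bickel, Ritov and Tsybakov [2] prove approximate equivalence under sparsity, and Dicker and Lin [8] study uniqueness.

Problem (3) was introduced for other losses by James and Radchenko [14] and Lounici [17], and for other norms by Chatterjee, Chen and Banerjee [7]. Lee, Brzyski and Bogdan [16] prove that (2) and (3) agree for the sorted $\ell_1$-norm under an orthonormal design.

For the $\ell_1$-norm, boosting follows the Lasso when the Lasso coefficients are monotone (Efron et al. [9], Rosset, Zhu and Hastie [19]). Under squared error, monotonicity for all responses is governed by the positive cone condition (Efron et al. [9], Hastie et al. [13]). The general iteration (6) is studied by Tibshirani [21].

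The geometry we need has appeared elsewhere. For quadratic losses, condition (8) below says that subgradients of minimal norm are nonlinear eigenvectors. Building on Burger et al. [5], Bungert et al. [4] show that this property makes the penalized problem equivalent to a gradient flow and to an inverse scale space flow. For quadratic losses and polytopes, the strict form of (8) is the perfect centering of Broadie [3] and Fukuda and Weibel [11]. Our contribution is the equivalence of this geometry with each of the three pairwise agreements, for general norms and nonquadratic losses, together with the consequences in Section 3.

## 2. Lasso, Boosting and Dantzig: an exact criterion.

*A vertex of the cube.* Take squared error, the $\ell_1$-norm and an invertible Gram matrix. Suppose that all coefficients of the Lasso solution $\beta$ are large, with sign vector $s$. The feasible points of (3) are $\beta+\lambda M(s-y)$ with $y\in[-1,1]^p$. Their norms are $\|\beta\|_1+\lambda u^T(s-y)$, where $u=Ms$. So $\beta$ solves (3) exactly when the vertex $s$ maximizes $u^Ty$ over the cube.

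The general criterion makes a similar demand of every face. Put

$$
K=\{z\in\operatorname{row}(X):J^*(z)\le1\},\qquad F(\beta)=\arg\max_{z\in K}z^T\beta .
$$

The *face condition* is that

$$
\text{for every }\beta\in\mathbb R^p\text{ there is }u\in\mathbb R^p\text{ with}\quad H(\beta)u\in F(\beta)\subseteq F(u). \tag{8}
$$

It holds *strictly* if $u$ can always be chosen with $F(u)=F(\beta)$. Neither $Y$ nor $\lambda$ appears in it. For the $\ell_1$-norm, it combines the irrepresentable condition (Zhao and Yu [22]) and the positive cone condition, each imposed only on the sign patterns that can occur.

**THEOREM 1.** *For any $X$, $\Phi$ and $J$ as above, the following are equivalent.*

(a) *The face condition (8) holds.*

(b) *For every response and every $\lambda>0$, each Lasso solution (2) is a global solution of the Dantzig problem (3).*

(c) *For every response, some boosting path solves the Lasso problem (4) at all $t<t_Y$.*

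(d) *For every response, some boosting path solves the Dantzig problem (5) at all $t<t_Y$.*

*In* (c) *and* (d), *"some" may be replaced by "every." If (8) holds strictly, then (2) and (3) always have the same set of solutions. For squared error and polyhedral $J$, the converse of this last statement also holds.*

Part of the equivalence holds for each data set separately: Dantzig cannot follow one of its cousins without following the other.

**THEOREM 2.** *Fix a response and $0<T<t_Y$. The following are equivalent.*

(i) *For all $t\le T$, the solutions of (4) solve (5).*

(ii) *Some boosting path solves (5) at all $t\le T$.*

*In that case every boosting path solves both (4) and (5) on $[0,T]$, and for $k\epsilon\le T$,*

$$
L(\beta^k)-\min_{J(\beta)\le k\epsilon}L(\beta)\le\tfrac12\kappa k\epsilon^2,\qquad \kappa=\max_{J(d)\le1,\ J(\beta)\le T}d^TH(\beta)d. \tag{9}
$$

*Preliminaries.* The objects $L,g,H,F$ depend on $\beta$ only through its projection onto $\operatorname{row}(X)$. On that space,

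$$
\bar J(\beta)=\min\{J(b):Xb=X\beta\}=\max_{z\in K}z^T\beta
$$

is a norm with dual ball $K$. A vector solves (2), or (3), exactly when its projection solves the same problem for $\bar J$ and $J(\beta)=\bar J(\beta)$. It solves (4), or (5), exactly when its projection does and $J(\beta)\le t$. Boosting iterates project to boosting iterates, while $t_Y$, $\kappa$ and (8) are unchanged. We may therefore assume in both proofs that $X$ has full column rank.

Now $H(\beta)$ is positive definite, $L$ is strongly convex on bounded sets, $g$ is a local diffeomorphism and $F=\partial J$. Problem (2) has a unique solution, characterized by $g(\beta)\in\lambda F(\beta)$. In particular this solution is feasible for (3).

For $t<t_Y$, let $\hat\beta(t)$ solve (4) and put $\lambda(t)=J^*(g(\hat\beta(t)))>0$. Optimality of a feasible $\beta$ in (4) means $g(\beta)^T\beta=tJ^*(g(\beta))$. Thus $J(\hat\beta(t))=t$, and $\hat\beta(t)$ solves (2) at $\lambda(t)$. It follows that $-\lambda(t)$ is a subgradient of the convex function $t\mapsto L(\hat\beta(t))$. Hence $\lambda(t)$ is nonincreasing and

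$$
L(\hat\beta(t))=L(0)-\int_0^t\lambda(s)\,ds. \tag{10}
$$

We also use a standard chain rule. If $N$ is a norm and both $x(t)$ and $N(x(t))$ are differentiable at $t$, then

$$
\frac{d}{dt}N(x(t))=w^T\dot x(t)\qquad\text{for every }w\in\partial N(x(t)). \tag{11}
$$

Indeed, $N(x(s))-w^Tx(s)$ is nonnegative and vanishes at $s=t$.

**PROOF OF THEOREM 2.** For $(k+1)\epsilon\le T$, Taylor's formula gives

$$
0\le L(\beta^{k+1})-L(\beta^k)+\epsilon J^*(g(\beta^k))\le\tfrac12\kappa\epsilon^2. \tag{12}
$$

Assume (i). Since $J(\beta^i)\le i\epsilon$, we have $J^*(g(\beta^i))\ge\lambda(i\epsilon)$. Summing (12), and using (10) and the monotonicity of $\lambda$, gives (9). Letting $\epsilon\to0$ shows that every boosting path equals $\hat\beta$ on $[0,T]$. This proves (ii) and the final assertions.

Conversely, let $\beta(t)$ be as in (ii), and put $\mu(t)=J^*(g(\beta(t)))>0$. Summing (12) and passing to the limit gives $L(\beta(t))=L(0)-\int_0^t\mu$. So for almost every $t$ we have $g^T\dot\beta=\mu$ and $J(\dot\beta)\le1$, that is, $\dot\beta\in\partial J^*(g)$. Here and below, $g$ and $H$ are evaluated at $\beta=\beta(t)$.

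No $b$ with $J(b)<t$ satisfies $J^*(g(b))\le\mu(t)$. Otherwise, as $g$ is an open map, a point near $b$ would beat $\beta(t)$ in (5). Hence $J(\beta(t))=t$, and $\beta(t)$ solves (3) at level $\mu(t)$.

Fix $t>0$ and let $z=g/\mu$. For $y\in K$, define a curve $b(\theta)$ through $b(0)=\beta$ by $g(b(\theta))=\mu\{z+\theta(y-z)\}$. It is feasible at level $\mu$ for small $\theta\ge0$, and $b'(0)=\mu H^{-1}(z-y)$. The one-sided derivative of $J$ along it is nonnegative, so

$$
\max_{w\in F(\beta)}w^TH^{-1}(z-y)\ge0\qquad\text{for all }y\in K.
$$

By the minimax theorem, one $w\in F(\beta)$ works for all $y$. Put $u=H^{-1}w$. Then $z\in F(u)$, and $u\ne0$ because $\beta\neq0$. So $d=u/J(u)$ belongs to $\partial J^*(g)$.

For almost every $t$, apply (11) to $J(\beta(t))=t$ with the subgradient $Hu$. Apply it also to $\mu=J^*(g)$ with the subgradients $\dot\beta$ and $d$. Since $\dot g=-H\dot\beta$, we obtain

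$$
-\dot\mu=\dot\beta^TH\dot\beta=d^TH\dot\beta=1/J(u).
$$

Also $d^THd=w^Tu/J(u)^2\le1/J(u)$. Therefore $(\dot\beta-d)^TH(\dot\beta-d)\le0$, which forces $\dot\beta=d$. Consequently $\beta^TH\dot\beta=w^T\beta/J(u)=-t\dot\mu$, and

$$
\frac d{dt}\,(t\mu-g^T\beta)=\mu+t\dot\mu+\beta^TH\dot\beta-g^T\dot\beta=0.
$$

The function $t\mu-g^T\beta$ is Lipschitz and starts at zero, so it vanishes on $[0,T]$. This is the optimality condition for (4). Thus $\beta(t)=\hat\beta(t)$, and (i) follows. □

**PROOF OF THEOREM 1.** *(a) implies (b).* Let $b$ be any feasible point of (3), and write $g(b)=\lambda y$ with $y\in K$. We deform $b$ into the Lasso solution without increasing $J$. Put

$$
f_0(\beta)=L(\beta)+\lambda y^T\beta,\qquad f_1(\beta)=L(\beta)+\lambda J(\beta).
$$

The function $f_0$ is minimized at $b$, and $f_1$ is coercive. So for $\tau\in[0,1]$ the function $(1-\tau)f_0+\tau f_1$ has a unique minimizer $\beta_\tau$, which lies in the compact convex set $\{f_1\le f_1(b)\}$. Here $\beta_0=b$, and $\beta_1$ is the Lasso solution. Strong convexity on that set gives, for some $c>0$,

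$$
c\|\beta_\tau-\beta_\sigma\|_2^2\le|\tau-\sigma|\,\big|(f_1-f_0)(\beta_\tau)-(f_1-f_0)(\beta_\sigma)\big|.
$$

As $f_1-f_0$ is Lipschitz, so is $\tau\mapsto\beta_\tau$.

For $\tau>0$, optimality reads

$$
g(\beta_\tau)=\lambda\{(1-\tau)y+\tau z_\tau\},\qquad z_\tau\in F(\beta_\tau).
$$

Fix $\tau\in(0,1)$ at which $\beta_\tau$ and $J(\beta_\tau)$ are differentiable. Then $z_\tau$ is differentiable too, and

$$
H(\beta_\tau)\dot\beta_\tau=\lambda(y-z_\tau-\tau\dot z_\tau).
$$

Take $u$ from (8) at $\beta_\tau$. Since $z_\tau\in F(u)$, the function $\sigma\mapsto u^Tz_\sigma$ attains its maximum $J(u)$ at $\tau$. So $u^T\dot z_\tau=0$. Applying (11) with the subgradient $H(\beta_\tau)u$ yields

$$
\frac d{d\tau}J(\beta_\tau)=u^TH(\beta_\tau)\dot\beta_\tau=\lambda\{u^Ty-J(u)\}\le0. \tag{13}
$$

Integration gives $J(\beta_1)\le J(b)$, which is (b).

*(b) implies (d).* For $0<t<t_Y$, the vector $\hat\beta(t)$ solves (3) at $\lambda(t)$. If some $b$ had $J(b)\le t$ and $J^*(g(b))<\lambda(t)$, then $(1-\theta)b$ would contradict this for small $\theta>0$. Hence $\hat\beta(t)$ solves (5). Theorem 2 gives (d) for every boosting path.

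*(d) implies (c).* This follows from Theorem 2, again for every boosting path.

*(c) implies (a).* At $\beta=0$, take $u=0$. For $\beta\ne0$, use the noiseless response $Y=\nabla\Phi(X\beta)$. Then $\beta$ minimizes $L$, and $t_Y=J(\beta)=:T$. As $t\uparrow T$, we have $L(\hat\beta(t))\le L(t\beta/T)\to L(\beta)$, so $\hat\beta(t)\to\beta$.

By (c), the path $\hat\beta$ is 1-Lipschitz. Thus $d_t=\{\beta-\hat\beta(t)\}/(T-t)$ satisfies $J(d_t)\le1$. Every $w\in F(\beta)$ has $w^T\beta=T$ and $w^T\hat\beta(t)\le t$, so $w^Td_t\ge1$. Any subsequential limit $d$ of $d_t$ therefore has $J(d)=1$ and $F(\beta)\subseteq F(d)$.

Along that subsequence, $g(\hat\beta(t))/(T-t)\to H(\beta)d\ne0$. Put $u=d/J^*(H(\beta)d)$. The vectors $g(\hat\beta(t))/\lambda(t)\in F(\hat\beta(t))$ converge to $H(\beta)u$, which therefore lies in $F(\beta)$. This is (8).

*Strictness gives equal solution sets.* Suppose that (8) holds strictly and that $b$ solves (3). Then $J(\beta_1)=J(b)$, so (13) is an equality almost everywhere. Hence $y\in F(u)=F(\beta_\tau)$ for almost every $\tau$. Letting $\tau\to0$ gives $y\in F(b)$, so $b$ solves (2).

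*The converse.* Let $H$ be constant, let $K$ be a polytope, and suppose that the solution sets always agree. Then (8) holds. Given $\beta$, take the corresponding $u$. Let $F(b)$ be the face of $K$ with $w=Hu$ in its relative interior. Then $F(b)\subseteq F(\beta)\subseteq F(u)$, and it suffices to show that $F(b)=F(u)$.

If not, choose $y\in F(u)\setminus F(b)$ close to $w$. Let $z$ be its projection onto the affine hull of $F(b)$, in the inner product given by $H^{-1}$. For $y$ close enough, $z\in F(b)$. Put $d=H^{-1}(z-y)\ne0$. The function $x\mapsto x^Td$ is constant on $F(b)$, with value $w^Td=u^T(z-y)=0$. Since $J$ is polyhedral, $J(b+\lambda d)=J(b)$ for small $\lambda>0$.

Choose $Y$ with $g(b)=\lambda z$. Then $b$ is the unique solution of (2), while $g(b+\lambda d)=\lambda y$. So $b+\lambda d$ is a second solution of (3), a contradiction. □

## 3. Lasso and Dantzig: checking the criterion.

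*Full column rank: polyhedral penalties.* For several common penalties, only the vertices of $K$ need attention. Finitely many hyperplanes through the origin cut $\mathbb R^p$ into closed chambers. Call $J$ a *chamber norm* if, for some such arrangement, $J(\beta)=\max_C w_C^T\beta$, where $J(\beta)=w_C^T\beta$ holds exactly for $\beta$ in the chamber $C$. Examples are the $\ell_1$-norm, the norms $\|D\beta\|_1$ with $D$ injective, and the sorted $\ell_1$-norm with positive, strictly decreasing weights.

**THEOREM 3.** *Let $X$ have full column rank and let $J$ be a chamber norm. Then (8) holds if and only if*

$$
H(\beta)^{-1}w_C\in C\qquad\text{for every chamber }C\text{ and every }\beta\in C. \tag{14}
$$

*If these vectors always lie in the interior of $C$, then (8) holds strictly. For squared error this is also necessary for strictness.*

**PROOF.** We have $F(\beta)=\operatorname{conv}\{w_C:C\ni\beta\}$. For $\beta$ interior to $C$, condition (8) says that $u=H(\beta)^{-1}w_C$ lies in $C$. Its strict form says that $u$ is interior to $C$. Continuity extends (14) to the boundary of $C$, and both necessity claims follow.

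Now assume (14), fix $\beta$ and write $M=H(\beta)^{-1}$. Let $V$ be the intersection of the hyperplanes through $\beta$, with $V=\mathbb R^p$ if there are none. We claim that $MF(\beta)$ meets $V$.

Otherwise some $h\perp V$ has $h^TMw_C>0$ for all $C\ni\beta$. Write $h=\sum_i c_i\nu_i$, where the $\nu_i$ are linearly independent normals of hyperplanes through $\beta$. By independence, there are points $x$ arbitrarily close to $\beta$, lying on no hyperplane, with $c_i\nu_i^Tx\le0$ for all $i$. The chamber $C$ of a close enough such point contains $\beta$ and lies in $\{h^Tx\le0\}$. This contradicts $Mw_C\in C$.

Take $u\in MF(\beta)\cap V$. It lies on every hyperplane through $\beta$. It is weakly on the same side as $\beta$ of every other hyperplane, because each $Mw_C$ with $C\ni\beta$ is. So every chamber containing $\beta$ contains $u$, which gives (8). Under the interior assumption, "weakly" becomes "strictly," and then $F(u)=F(\beta)$. □

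For the $\ell_1$-norm and any of our losses, (14) reads

$$
s_j\{H(\beta)^{-1}s\}_j\ge0\qquad\text{for all }j\text{ and all }\beta\text{ with }s=\operatorname{sign}(\beta)\in\{\pm1\}^p. \tag{15}
$$

Under squared error this is (7) with weak inequalities, and (7) itself is necessary and sufficient for equal solution sets. The theorem of [18] is thus a special case of Theorems 1 and 3.

Two other cases illustrate the scope. First, let $X$ be the lower triangular matrix of ones and let $\Phi$ be separable. Then $H(\beta)^{-1}=X^{-1}\{\nabla^2\Phi(X\beta)\}^{-1}X^{-T}$ is tridiagonal and weakly diagonally dominant, so (15) holds. In logistic or Poisson change-point regression, the Lasso therefore solves (3) globally. Second, take squared error and the sorted $\ell_1$-norm above. Each $w_C$ is interior to its chamber, so the equivalence of Lee, Brzyski and Bogdan [16] extends to a neighborhood of the orthonormal designs, and Theorem 3 identifies all full-rank designs for which it holds.

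*Full column rank: curved penalties.* This tolerance of correlation is possible only for polyhedral norms.

**COROLLARY 1.** *Consider squared error and designs of full column rank.*

(i) *If* (b) *of Theorem 1 holds on a nonempty open set of Gram matrices, then $J$ is polyhedral.*

(ii) *Let $J(\beta)=\sum_I\|\beta_I\|_2$, where the groups $I$ partition the variables and have size at least two. Then* (b) *holds if and only if $X^TX$ is block diagonal and each block is a multiple of the identity.*

**PROOF.** At an exposed point $w$ of $K$, condition (8) says that $w^TM(w-w')\ge0$ for all $w'\in K$.

For (i), let this hold for all symmetric $M$ within operator distance $\rho$ of $M_0$. Perturbing $M_0$ by $\rho$ times a symmetric orthogonal matrix that turns $w-w'$ in the direction of $-w$ gives

$$
w^TM_0(w-w')\ge\rho\|w\|_2\|w-w'\|_2.
$$

If $w'\neq w$ is also exposed, add the same inequality with the roles exchanged. This gives $\|M_0\|\,\|w-w'\|_2\ge\rho(\|w\|_2+\|w'\|_2)$. The exposed points are therefore uniformly separated and hence finite in number. A compact convex set in $\mathbb R^p$ is the closed convex hull of its exposed points (Straszewicz's theorem), so $K$ is a polytope.

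For (ii), every $w$ with blocks of unit length is exposed, and $(Mw)_I$ must be parallel to $w_I$. Changing the sign of another block $w_{I'}$ shows that $M_{II'}w_{I'}$ is parallel to every unit vector $w_I$. Hence $M_{II'}=0$, and then every unit vector is an eigenvector of $M_{II}$. Conversely, for such $M$, take $u=Mw$, where $w_I=\beta_I/\|\beta_I\|_2$ if $\beta_I\ne0$ and $w_I=0$ otherwise. □

*Full column rank: the size of the disagreement.* From here on we use squared error and the $\ell_1$-norm. The worst-case gap can then be found exactly, with no dominance assumption.

**THEOREM 4.** *If $M=(X^TX)^{-1}$ exists, then for every $\lambda>0$,*

$$
\max_Y\big(\|\beta^{\rm lasso}_\lambda\|_1-\|\beta^{\rm dantzig}_\lambda\|_1\big)=\lambda\max_{s\in\{\pm1\}^p}\big(\|Ms\|_1-s^TMs\big). \tag{16}
$$

**PROOF.** Let $\beta$ solve (2) and $b$ solve (3), with $g(\beta)=\lambda z$ and $g(b)=\lambda y$. Then $b=\beta+\lambda M(z-y)$. Let $w$ minimize $w^TMw$ over $F(\beta)$. As $z\in F(\beta)$, we have $w^TMz\ge w^TMw$, and so

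$$
\|b\|_1\ge w^Tb\ge\|\beta\|_1-\lambda(\|Mw\|_1-w^TMw).
$$

Put $A=\{j:|w_j|=1\}$. Minimality gives $(Mw)_j=0$ off $A$, so

$$
\|Mw\|_1-w^TMw=\sum_{j\in A}\{|(Mw)_j|-w_j(Mw)_j\}.
$$

With $A$ and $w_A$ fixed, the right-hand side is convex in $w_{A^c}$. It is thus at most its value at some sign vector $s$ extending $w_A$. Adding the nonnegative terms with $j\notin A$ bounds it by $\|Ms\|_1-s^TMs$.

For equality, take a maximizing $s$ and let $\beta$ be a large multiple of $s$. Choose $Y$ with $g(\beta)=\lambda s$, and put $y=\operatorname{sign}(Ms)$. The feasible point $\beta+\lambda M(s-y)$ has signs $s$ and attains the bound. □

In the three-variable example of [18], two uncorrelated predictors each have correlation $r$ with a third. For $0\le r<1/\sqrt2$, the value of (16) is $2\lambda(2r-1)_+(1+r)/(1-2r^2)$. It leaves zero at the critical correlation $r=1/2$ observed there.

*One variable too many: $p=n+1$.* With full column rank, agreement can be decided by one matrix inversion. Unless P = NP, no comparable test survives the addition of a single column. (Everink, Dong and Andersen [10] also use a partition problem in corank one, for the different question of well-posedness.)

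**THEOREM 5.** *Let $G=X^TX$ be a given rational positive semidefinite $p\times p$ matrix with unit diagonal and rank $p-1$. It is coNP-complete to decide whether Lasso and Dantzig have the same solutions for all $Y$ and $\lambda>0$. The same is true of deciding* (b) *of Theorem 1.*

**PROOF.** By Theorem 1, the two questions ask whether (8) holds strictly and whether it holds. A failure is certified by a rational point $z$, of polynomial size, in the relative interior of an offending face $F$. Indeed, $F\subseteq F(u)$ means that

$$
u\in\ker G+\sum_{j:|z_j|=1}c_jz_je_j\qquad\text{for some }c_j\ge0,
$$

and $F=F(u)$ means the same with all $c_j>0$. Whether such a $u$ has $Gu\in F$ is decided by linear programming. Both problems are thus in coNP.

For hardness, we use the following NP-complete problem (Garey and Johnson [12], problem SP12, with parts of equal size). Given positive integers $\alpha_1,\dots,\alpha_m$ with $m\ge4$ even, is there $x\in\{\pm1\}^m$ with $\sum x_i=\sum\alpha_ix_i=0$? Call such an $x$ a partition. We construct $G$ so that (8) fails if a partition exists and holds strictly otherwise.

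*Step 1: encoding.* Let $p=3m$, with coordinates labeled $i,i',i''$ for $i\le m$. Put

$$
h_i=10p\alpha_i+1_{\{i=1\}},\qquad S=\sum_ih_i,\qquad R=10pS,\qquad f_i=e_i-e_{i''}.
$$

List the vectors $e_i+e_{i''}$ and $e_{i'}+e_{i''}$ as $q_1,\dots,q_{2m}$, and define

$$
a=\sum_ih_i(e_i+e_{i'})-\sum_lR^lq_l,
$$

$$
E=-\sum_ih_i(e_i-e_{i'})(e_i-e_{i'})^T+2(f_1f_2^T+f_2f_1^T)+\frac p{p-4}\sum_lR^lq_lq_l^T.
$$

Let $P=I-\mathbf 1\mathbf 1^T/p$. The first two terms of $E$ annihilate $\mathbf 1$, and $(Pq_l)_j^2=(1-4/p)(q_l)_j+4/p^2$. Hence, for a rational $c_0$,

$$
\operatorname{diag}(PEP)=-a+c_0\mathbf 1. \tag{17}
$$

Call $s\in\{\pm1\}^p$ *balanced* if $\mathbf 1^Ts=0$, and write $\gamma=a^Ts$ and $\xi=Es$. If no partition exists, we claim that every balanced $s$ with $\gamma\ge0$ satisfies

$$
\gamma\ge1+2p\max_{j:s_j=1}|\xi_j|. \tag{18}
$$

Suppose first that all $q_l^Ts$ vanish. Then $s_i=s_{i'}=-s_{i''}=:x_i$, with $\sum x_i=0$, and

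$$
\gamma=20p\,\alpha^Tx+2x_1,\qquad \xi=4(x_2f_1+x_1f_2). \tag{19}
$$

Since $\alpha^Tx\ne0$, we get $\gamma\ge20p-2\ge1+8p$, as required.

Otherwise let $l$ be the largest index with $q_l^Ts\ne0$. The other terms contribute at most $2S+4R^{l-1}\le R^l$ to $|\gamma|$. So $\gamma\ge0$ forces $q_l^Ts=-2$ and $\gamma\ge R^l$. The vector $q_l$ then vanishes wherever $s_j=1$, and at these coordinates

$$
|\xi_j|\le2S+4+6R^{l-1}\le4SR^{l-1}.
$$

As $R=10pS$, (18) follows.

*Step 2: the Gram matrix.* Let $\delta>0$ be small. All implied constants below, and the reciprocals of the required upper bounds on $\delta$, are at most a fixed power of $R^{2m}$. We may thus take $\delta=R^{-Nm}$ for a large absolute integer $N$, and the construction takes polynomial time. Set

$$
v=\mathbf 1+\delta a,\qquad D=\operatorname{diag}(v),\qquad G_0=D^{-1}-\frac{\mathbf 1\mathbf 1^T}{\mathbf 1^Tv},\qquad G_1=G_0-\delta G_0(E+\Lambda)G_0,
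$$

where $\Lambda$ is a diagonal matrix to be chosen. By Cauchy–Schwarz, $G_0$ is positive semidefinite with kernel $\mathbb Rv$. Also $G_0=P+O(\delta)$. By (17),

$$
\operatorname{diag}(G_0-\delta G_0EG_0)=c\mathbf 1+O(\delta^2),\qquad c=1-1/(\mathbf 1^Tv)-\delta c_0>0.
$$

The linear map $\operatorname{diag}\Lambda\mapsto\operatorname{diag}(G_0\Lambda G_0)$ has matrix $(1-2/p)I+\mathbf 1\mathbf 1^T/p^2+O(\delta)$. Solving one linear system therefore gives a rational $\Lambda=O(\delta)$ with $\operatorname{diag}G_1=c\mathbf 1$.

The matrix $G_1=G_0^{1/2}\{I+O(\delta)\}G_0^{1/2}$ is positive semidefinite with kernel $\mathbb Rv$. So $G=G_1/c$ has the required form. Scaling does not affect (8), and we work with $G_1$.

Here $K=\{z\in[-1,1]^p:v^Tz=0\}$. For $w\perp v$ we have $G_0Dw=w$. The solutions of $G_1u=w$ are therefore

$$
u=D(Qw-\theta\mathbf 1),\qquad\theta\in\mathbb R, \tag{20}
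$$

where

$$
Q=D^{-1}\{I-\delta(E+\Lambda)G_0\}^{-1}D=I+\delta EP+O(\delta^2).
$$

If $s$ is balanced and $w=s+O(\delta)$, then

$$
v^Ts=\delta\gamma,\qquad Qw=w+\delta\xi+O(\delta^2). \tag{21}
$$

*Step 3: a partition exists.* Choose one with $x_1=1$, and let $s$ be as in (19). Then $\gamma=2$ and $\xi_1=\pm4$, while $\xi$ vanishes on the third triple of coordinates. So there are $j,k$ with $s_j=s_k=1$ and $\xi_k-\xi_j=4$.

The point $w=s-(2\delta/v_k)e_k$ is a vertex of $K$. At this vertex, (8) requires $w$ to maximize $u^Tz$ over $K$, with $u$ as in (20). But the direction $e_k/v_k-e_j/v_j$ is feasible at $w$, and along it $u^Tz$ grows at the rate

$$
(Qw)_k-(Qw)_j=-2\delta+4\delta+O(\delta^2)>0.
$$

Thus (8) fails.

*Step 4: no partition exists.* Every nonempty face of $K$ has the form $F=\{z\in K:z_A=s_A\}$ for a set $A$ and signs $s_A$. Put $B=A^c$ and $\sigma=\sum_{j\in A}s_j$. Since $F$ is nonempty, $|\sigma|\le|B|+O(\delta)$, and so $|\sigma|\le|B|$. As $p$ is even, so is $|B|-|\sigma|$. Moreover $B\ne\emptyset$, since otherwise $s$ would be balanced with $\gamma=0$, contrary to (18).

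Consider the linear system in $(w,\theta)$

$$
w_A=s_A,\qquad v^Tw=0,\qquad (Qw)_j=\theta\quad(j\in B).
$$

At $\delta=0$ it is nonsingular, with an inverse of size polynomial in $p$. So it has a unique solution, in which $\theta$ and the $w_j$, $j\in B$, all equal $-\sigma/|B|+O(\delta)$. It suffices to show that

$$
|w_j|\le1\quad(j\in B),\qquad s_j\{(Qw)_j-\theta\}>0\quad(j\in A). \tag{22}
$$

For then $w\in F$, and the vector $u$ in (20) has support $A$ and signs $s_A$, so that $F(u)=F$.

If $|\sigma|\le|B|-2$, then $|\sigma|/|B|\le1-2/p$ and (22) is immediate. Otherwise we may assume $\sigma=-|B|$, because $K=-K$. Extend $s$ by $s_B=\mathbf 1$ to a balanced vector. Every $z\in F$ satisfies $z\le s$ coordinatewise, so $\delta\gamma=v^Ts\ge0$ and (18) applies.

By (21), $w_j=\theta-\delta\xi_j+O(\delta^2)$ on $B$. The equation $v^Tw=0$ becomes $\delta\gamma+\sum_{j\in B}(w_j-1)=O(\delta^2)$, and hence

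$$
\theta=1-\frac{\delta}{|B|}\Big(\gamma-\sum_{i\in B}\xi_i\Big)+O(\delta^2).
$$

Whenever $s_j=1$, inequality (18) gives

$$
\rho_j:=\xi_j+\frac1{|B|}\Big(\gamma-\sum_{i\in B}\xi_i\Big)\ge\frac1p.
$$

For $j\in B$ we have $w_j=1-\delta\rho_j+O(\delta^2)$. For $j\in A$, the difference $(Qw)_j-\theta$ is $\delta\rho_j+O(\delta^2)$ if $s_j=1$, and $-2+O(\delta)$ if $s_j=-1$. This proves (22), so (8) holds strictly. □

## 4. Concluding remarks.

Agreement among Lasso, boosting and Dantzig is a single property of the design, the loss and the norm, and the face condition describes it exactly. Diagonal dominance is the form it takes for squared error, the $\ell_1$-norm and full column rank. Agreement does occur with $p>n$ and columns of unit length, as Step 4 above shows, but recognizing it there is intractable in the worst case.

Three limits of these results should be noted. Necessity in Theorem 1 uses the noiseless responses $\nabla\Phi(X\beta)$, so we do not claim that agreement on binary data alone forces (8) in logistic regression. We have shown strictness to be necessary for equal solution sets only for squared error and polyhedral norms. Finally, the reduction in Theorem 5 uses numbers with polynomially many digits, and it leaves open the complexity for designs with small integer entries.
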